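\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{dff}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}

\newcommand{\obs}{\mathbf{O}}
\newcommand{\sel}{\mathbf{S}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\An}{\mathbf{An}}
\newcommand{\Sep}{\mathbf{Sep}}

\title{A Short Correctness Proof for Iterative Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterative causal discovery (ICD) algorithm of Rohekar, Gurwicz, Nisimov and
Novik learns a causal graph from conditional independence tests, allowing for
latent confounders and selection bias. We give a short proof of their theorem
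that ICD, called with a perfect oracle, returns only correct causal features.
The proof also gives completeness. It is a single induction on the size of an
explicit separating set, and it needs neither the anytime FCI theorem nor the
correctness of the intermediate graphs. The theorem has also been claimed for
interrupted runs. We show that this form is false: on a DAG with eleven observed
nodes, stopping after iteration three returns a wrong arrowhead. We then prove
that one additional pass of tests, with no larger condition sets, makes every
interrupted run correct.
\end{abstract}

\section{Introduction}

Many causal questions have to be answered without experiments. Under the causal
Markov and faithfulness assumptions, conditional independence (CI) relations in
observed data reveal part of the directed acyclic graph (DAG) that generated
them \citep{sgs}. When some variables are hidden or selected upon, these
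relations are described by a maximal ancestral graph (MAG) \citep{rs}. What can
be learned is its Markov equivalence class, drawn as a partial ancestral graph
(PAG).

The ICD algorithm \citep{icd20} learns this PAG in iterations $r=0,1,\dots,n$.
Iteration $r$ tests condition sets of $r$ nodes that lie within distance $r$ of
the tested pair. Theorem~1 of that paper states that, given a perfect CI oracle,
every causal feature entailed by the output is entailed by the true MAG. The
statement does not mention the cut-off $n$, whose default value lets the
algorithm run to its end. The accompanying text and proof claim it for every
$n$.

In this paper we settle both readings. For the default call we prove the
theorem, together with completeness, for arbitrary latent and selection
variables and any order of tests (Theorem~\ref{thm:main}). The whole argument is
in Section~\ref{sec:correct}. For arbitrary $n$ we do not prove the claim as it
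was made, because it is false (Proposition~\ref{prp:counter}). We prove it for
ICD followed by one extra pass of tests (Theorem~\ref{thm:anytime}).

\section{Related Work}

We know of two earlier arguments for ICD: the original one, and a more detailed
one by \citet{icd21}, which draws on the D-Sep theorem of \citet{sgs}. Both
first assert that, after iteration $r$, every pair that can be separated by at
most $r$ nodes has been disconnected. Both then apply the anytime FCI theorem of
\citet{anytime} to conclude that each intermediate graph is correctly oriented.
Section~\ref{sec:example} refutes the first assertion. In contrast, our proof
follows one explicit separating set for each pair, which need not be a smallest
one. It asks only that certain true arrowheads be present in the intermediate
graphs, so false ones do no harm. It uses neither the D-Sep theorem nor the
anytime FCI theorem. Its only external inputs are the m-separation criterion and
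the correctness of the orientation rules on the exact skeleton of a MAG, and the
earlier arguments rest on these too.

Several ideas are borrowed. Our separating set is the D-Sep set of \citet{sgs},
restricted to a biconnected component as in \citet{rfci}. Bounding distance by
size through initial segments of paths is the idea behind ICD. The induction,
and Lemma~\ref{lem:smaller} that drives it, are new as far as we know.

For interrupted runs, the use of extra tests to protect orientations comes from
RFCI \citep{rfci}. \citet{snap} apply such tests after a PC-style search of
bounded order, where a similar danger of false v-structures arises. Dependence
given all subsets of a separating set appears as a hypothesis in
\citet[Lemma~4]{loci}. Placing the true marks on an unfinished skeleton is the
$k$-closure construction of \citet{kpc}, given there without hidden variables.
Our Lemma~\ref{lem:lift} combines these ideas, and the soundness of anytime FCI
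\citep{anytime} is a special case of it.

\section{Correctness of Iterative Discovery of Causal Relations}

We fix notation, recall the algorithm, and prove the theorem. We then turn to
interrupted runs and to the cost of making them correct.

\subsection{Preliminaries}

Let $\D$ be a DAG over disjoint sets $\obs$, $\mathbf{L}$, $\sel$ of observed,
latent and selection variables. A set $\Z\subseteq\obs\setminus\{A,B\}$
\emph{separates} $A,B\in\obs$ if $\Z\cup\sel$ d-separates them in $\D$. The
oracle reports this relation.

For $U,V\in\obs$, write $U\preceq V$ if $U$ is an ancestor in $\D$ of $V$ or of
a node of $\sel$, where every node is its own ancestor. This relation is
transitive. By acyclicity, two distinct nodes that precede each other are
ancestors of $\sel$, so
\begin{equation}\label{eq:cycle}
U\preceq V\preceq U \text{ and } U\neq V
\quad\Longrightarrow\quad U\preceq W \text{ for every } W\in\obs .
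\end{equation}
Let $\An(A,B,\Z)$ be the set of $U\in\obs$ with $U\preceq V$ for some
$V\in\{A,B\}\cup\Z$, and let $\An(A,B)=\An(A,B,\emptyset)$.

The MAG $\M$ of $\D$ joins two observed nodes when no set separates them. The
mark at $U$ on an edge between $U$ and $V$ is a tail if $U\preceq V$, and an
arrowhead otherwise. We will use the following observation.
\begin{equation}\label{eq:into}
\text{If } U\not\preceq V, \text{ then every edge of $\M$ between $U$ and }
\An(U,V) \text{ has an arrowhead at } U .
\end{equation}
Indeed, a tail gives $U\preceq X$ for a neighbor $X$ with $X\preceq V$ or
$X\preceq U$. Then $U\preceq V$, by transitivity or by \eqref{eq:cycle}.

\begin{dff}[Open walk]
A walk is \emph{$\Z$-open} if every occurrence of a node of $\Z$ in its interior
is a collider, that is, has arrowheads on both sides. An $\obs$-open walk is a
\emph{collider walk}. A walk is \emph{inside} a set if all its nodes belong to
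that set.
\end{dff}

Cutting out the stretch between two occurrences of a node keeps a walk
$\Z$-open. Hence a $\Z$-open walk between distinct nodes shortens to a $\Z$-open
path.

\begin{fact}[{\citealp[Section~3.4 and Theorem~4.18]{rs}}]\label{fact:sep}
A set $\Z\subseteq\obs\setminus\{A,B\}$ separates $A$ and $B$ if and only if
$\M$ has no $\Z$-open path between them inside $\An(A,B,\Z)$.
\end{fact}

This is m-separation in a convenient form. An m-connecting path is $\Z$-open,
and following tails from any of its nodes leads to a collider or an endpoint, so
it lies inside $\An(A,B,\Z)$. Conversely, a collider on a $\Z$-open path inside
that set is not an ancestor of $\sel$, so it has a directed path in $\M$ to
$\Z$, $A$ or $B$. Colliders with no descendant in $\Z$ are eliminated one at a
time by rerouting along their directed paths to $A$ or $B$.

Suppose each nonadjacent pair $U,W$ of a graph has a recorded set $\Sep(U,W)$.
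To \emph{orient} the graph, first set all marks to circles. Next, for every path
$\langle U,V,W\rangle$ with $U,W$ nonadjacent and $V\notin\Sep(U,W)$, mark $V$
as a collider. Finally, apply rules R1--R10 of \citet{zhang} exhaustively. No
rule erases an arrowhead.

\begin{fact}[\citealp{smr,zhang}]\label{fact:rules}
Orienting the skeleton of a MAG, with an m-separating set recorded for each
nonadjacent pair, gives its PAG. That is, a tail or arrowhead is shown exactly
when it is shared by all Markov equivalent MAGs.
\end{fact}

\subsection{The ICD Algorithm}

\begin{dff}[PDS-path and candidate; \citealp{icd20}]
Fix an edge $A$--$B$ of the current graph $\G$. A path starting at $A$ or $B$ is
a \emph{PDS-path} if, for all consecutive nodes $U,V,W$ on it, $V$ is marked as
a collider or $U,V,W$ form a triangle, and $W$ lies on a path between $A$ and
$B$. An \emph{$r$-candidate} is a set of $r$ nodes of $\obs\setminus\{A,B\}$,
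each reached by a PDS-path with at most $r$ edges.
\end{dff}

ICD starts from the complete graph $\G$ on $\obs$ with circle marks. For
$r=0,\dots,n$, where by default $n=|\obs|-2$, it does the following.
\begin{enumerate}
\item For each edge $A$--$B$ in turn, compute its $r$-candidates in the current
graph and test them. If one separates $A$ and $B$, record it as $\Sep(A,B)$ and
remove the edge at once.
\item Orient $\G$.
\item Stop if no edge had an $r$-candidate.
\end{enumerate}

Two points in the original description need a reading. The length bound is
printed there once as a strict inequality, but the surrounding text and the case
$r=1$ use at most $r$ edges. Also, it is not said whether old marks are cleared
before orienting. We clear them, as FCI does and as in
\citet[Lemma~2]{icd21}. Section~\ref{sec:example} shows that this is necessary.

\subsection{Correctness}\label{sec:correct}

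\begin{dff}[Rank]
Let $A,B$ be nonadjacent in $\M$. Let $\R(A,B)$ be the set of nodes on paths of
$\M$ from $A$ to $B$ inside $\An(A,B)$. Let $\N(A,B)$ be the set of nodes other
than $A$ that are reached from $A$ by a collider path of $\M$ inside $\R(A,B)$.
The \emph{rank} of the pair is $\min(|\N(A,B)|,|\N(B,A)|)$.
\end{dff}

The proof uses two properties of these sets.

\begin{lem}\label{lem:separates}
The set $\N(A,B)$ does not contain $B$, and it separates $A$ and $B$.
\end{lem}

\begin{proof}
A collider path is $\Z$-open for every $\Z$, and some $\Z$ separates $A$ and
$B$. So, by Fact~\ref{fact:sep}, every path from $A$ to $B$ inside $\An(A,B)$
has a non-collider, and $B\notin\N(A,B)$. The first non-collider on such a path
belongs to $\N(A,B)$, so the path is not $\N(A,B)$-open. Since
$\N(A,B)\subseteq\An(A,B)$, Fact~\ref{fact:sep} gives the claim.
\end{proof}

\begin{lem}\label{lem:smaller}
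Let $U,V,W$ be consecutive nodes, in this order, on a collider path $\pi$ of
$\M$ from $A$ inside $\R(A,B)$. If $U$ and $W$ are nonadjacent in $\M$, then
their rank is less than $|\N(A,B)|$.
\end{lem}

\begin{proof}
The set $\R(A,B)$ is the biconnected component of the edge $A$--$B$ in the graph
obtained by restricting $\M$ to $\An(A,B)$ and adding that edge. A path between
two nodes of a biconnected component stays in it, and
$\An(U,W)\subseteq\An(A,B)$. Hence $\R(U,W)\subseteq\R(A,B)$.

We can write $\{U,W\}=\{X,Y\}$ so that either $X=A$, or $\pi$ enters $X$ with an
arrowhead and $X\not\preceq Y$. If $U=A$ or $U\not\preceq W$, take $X=U$.
Otherwise $U\preceq W$ and $U$ is a collider on $\pi$, so $U\not\preceq V$. Then
$W\not\preceq V$ by transitivity and $W\not\preceq U$ by \eqref{eq:cycle}, and
we take $X=W$.

Follow $\pi$ up to $X$, and continue along any collider path from $X$ inside
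$\R(X,Y)$. If $X\ne A$, the junction is a collider by \eqref{eq:into}. So this
is a collider walk from $A$ inside $\R(A,B)$, and therefore
$\N(X,Y)\subseteq\N(A,B)\cup\{A\}$. The right side contains both $X$ and $Y$,
and the left side contains neither (Lemma~\ref{lem:separates}). Thus
$|\N(X,Y)|\le|\N(A,B)|-1$.
\end{proof}

Call an edge of $\G$ \emph{spurious} if its endpoints are nonadjacent in $\M$.

\begin{thm}\label{thm:main}
Let $\M$ be the MAG of $\D$, and call ICD with the oracle of $\D$. The returned
graph has all adjacencies of $\M$ and no spurious edge of rank at most $n$. For
the default $n$ it is the PAG of $\M$, so all the causal features it entails are
entailed by $\M$.
\end{thm}

\begin{proof}
Edges of $\M$ are never removed. We show by induction that every spurious edge
present at the start of iteration $r$ has rank at least $r$. This is trivial for
$r=0$. Suppose it holds for $r$, and let $A$--$B$ be any spurious edge of least
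rank $k\ge r$ at the start of that iteration, named so that $|\N(A,B)|=k$.

\emph{Every collider path of $\M$ from $A$ inside $\R(A,B)$ is a PDS-path
throughout step~1.} Its nodes lie on paths between $A$ and $B$ in $\M$, and so
in $\G$. Let $U,V,W$ be consecutive on it. If $U,W$ are adjacent in $\M$, the
three nodes form a triangle in $\G$. Otherwise the pair has rank less than $k$
by Lemma~\ref{lem:smaller}, so its edge was removed in an earlier iteration.
Fact~\ref{fact:sep}, applied to the path $\langle U,V,W\rangle$, gives
$V\notin\Sep(U,W)$. So $V$ was marked as a collider at the end of iteration
$r-1$, and step~1 changes no marks.

Order the nodes of $\N(A,B)$ by the length of a shortest such collider path to
them, and let $\Z$ consist of the first $r$. A shortest path to a node passes
only through $A$ and earlier nodes. So each node of $\Z$ is reached by a
PDS-path inside $\Z\cup\{A\}$, which has at most $r$ edges. Hence $\Z$ is an
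$r$-candidate, and step~3 does not stop the run. If $k=r$, then $\Z=\N(A,B)$,
and the edge is removed by Lemma~\ref{lem:separates}. This completes the
induction, and shows that step~3 stops the run only when no spurious edge is
left.

All ranks are at most $|\obs|-2$. So for the default $n$ the last orientation is
applied to the skeleton of $\M$, and Fact~\ref{fact:rules} finishes the proof.
\end{proof}

The paths used here start at one endpoint, avoid the other, and stay inside
$\Z\cup\{A\}$. So the proof also covers the narrower candidates of
\citet[ICD-Sep conditions 1 and 2]{icd21}. We make no claim about their optional
third condition.

\subsection{Correctness under Interruption}

Call a mark at $U$ on an edge $U$--$V$ \emph{true} if it is a circle, a tail
with $U\preceq V$, or an arrowhead with $U\not\preceq V$.

\begin{lem}\label{lem:lift}
Let $\G$ be a graph on $\obs$ with a separating set recorded for each
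nonadjacent pair. Suppose that no adjacent pair is separated by a subset of a
recorded set. Then orienting $\G$ gives the PAG of a MAG $\M^*$ that contains
$\M$ and has only true marks.
\end{lem}

\begin{proof}
Let $\M^*$ be the skeleton of $\G$ with the true tail or arrowhead at every edge
end. It contains $\M$. A directed path from $U$ to $V$ in $\M^*$ gives
$U\preceq V$, and by \eqref{eq:cycle} so does any undirected edge at $U$. Either
one excludes an arrowhead at $U$ on $U$--$V$, so $\M^*$ is ancestral. It remains
to show that each $\Z=\Sep(A,B)$ m-separates $A$ and $B$ in $\M^*$, for then
$\M^*$ is maximal and Fact~\ref{fact:rules} applies.

Suppose a path $\pi$ of $\M^*$ m-connects $A$ and $B$ given $\Z$. As noted after
Fact~\ref{fact:sep}, it is $\Z$-open and inside $\An(A,B,\Z)$. For each edge
$U$--$V$ of $\pi$, the set $(\Z\cap\An(U,V))\setminus\{U,V\}$ does not separate
$U$ and $V$. So Fact~\ref{fact:sep} gives a $\Z$-open path of $\M$ between them
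inside $\An(U,V)$. By \eqref{eq:into}, this path has an arrowhead at each end
where the edge has one. Replacing every edge of $\pi$ by its path gives a
$\Z$-open walk of $\M$ from $A$ to $B$ inside $\An(A,B,\Z)$. This contradicts
Fact~\ref{fact:sep}.
\end{proof}

The \emph{closing pass} is the following. For each set $\Z$ recorded by ICD,
test each remaining edge $U$--$V$ given each subset of $\Z\setminus\{U,V\}$. On
finding independence, remove the edge and record the subset. At the end, orient
the graph.

\begin{thm}\label{thm:anytime}
For every $n$, ICD followed by the closing pass returns a PAG whose independence
and causal relations are all entailed by $\M$.
\end{thm}

\begin{proof}
Newly recorded sets are subsets of old ones, so Lemma~\ref{lem:lift} applies
after one pass. Every m-separation of $\M^*$ holds in its subgraph $\M$, and
every returned mark is true in $\D$. The oracle depends only on $\M$, so the
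marks are true in every DAG whose MAG is $\M$.
\end{proof}

\subsection{Complexity Analysis}

The closing pass makes at most $2^n\binom{|\obs|}{2}^2$ tests, each with at most
$n$ nodes in its condition set. It is run only once, when an answer is
requested. By Theorem~\ref{thm:main} it is unnecessary as soon as $n$ reaches
the largest rank in $\M$.

\section{Evaluation on a Small Graph}\label{sec:example}

We now trace ICD by hand on a DAG with no latent or selection variables, so that
$\M=\D$.

\begin{center}
\begin{tabular}{ll}
\toprule
Node & Parents\\
\midrule
$T,\ P_1,\ P_2$ & none\\
$X_1,\ X_2,\ Y_1,\ Y_2$ & $T$\\
$B$ & $Y_1,Y_2,P_1,P_2$\\
$C$ & $X_1,X_2,P_1,P_2$\\
$A$ & $X_1,X_2,P_1,P_2,C$\\
$E$ & $A,T$\\
\bottomrule
\end{tabular}
\end{center}

\begin{prp}\label{prp:counter}
On this DAG, for any order of edges and tests, ICD with $n=3$ returns an
arrowhead at $C$ on the edge between $C$ and $A$, although $C\to A$ in $\M$.
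\end{prp}

\begin{proof}
\emph{Separating sets.} A set separating $B$ from $A$, or $B$ from $C$, contains
the common parents $P_1,P_2$. It also blocks the four paths through
$X_i\leftarrow T\to Y_j$, so it contains $T$, or both $X_i$, or both $Y_j$. The
only possibility with at most three nodes is $\Z=\{T,P_1,P_2\}$. This set does
separate both pairs, since a path from $B$ to $A$ or $C$ begins with
$B\leftarrow P_i$ or $B\leftarrow Y_j\leftarrow T$, and a parentless node is
never a collider.

\emph{The graph after iteration 2.} Every other nonadjacent pair has rank at
most $2$. Indeed, if $U\notin\{A,B,C\}$ is not an ancestor of $V$, then by
\eqref{eq:into} the set $\N(U,V)$ consists of parents of $U$, and there are at
most two. This leaves the pairs $T,V$ with $V\in\{A,B,C\}$. For these, $\N(T,V)$
lies in $\{X_1,X_2\}$ or in $\{Y_1,Y_2\}$, because a node with one parent is
never a collider. By Theorem~\ref{thm:main}, the spurious edges after
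iteration~2 are exactly $A$--$B$ and $C$--$B$, and the run continues. No
adjacent pair can now be separated by two nodes or fewer, so all marks are true
by Lemma~\ref{lem:lift}.

\emph{Iteration 3 removes $A$--$B$.} The nodes $P_1,P_2$ are neighbors of $A$.
The unshielded collider $A\to E\leftarrow T$ is marked, and it lies on the path
$\langle A,E,T,Y_1,B\rangle$. So $\Z$ is a $3$-candidate, and $\Sep(A,B)=\Z$.

\emph{Iteration 3 keeps $C$--$B$.} A path from $B$ or $C$ to $T$ arrives through
$X_i$, $Y_j$ or $E$. It therefore contains one of the triples
\[
\langle A,X_i,T\rangle,\qquad \langle C,X_i,T\rangle,\qquad
\langle B,Y_j,T\rangle,\qquad \langle U,A,E\rangle \text{ with } U\ne T .
\]
None of these is a triangle. In each, the middle node is a parent of one of the
other two, so it is not marked as a collider. Thus no PDS-path reaches $T$, and
$\Z$ is not a candidate.

After these tests, $\langle A,C,B\rangle$ is a path with nonadjacent ends and
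$C\notin\Sep(A,B)$. So $C$ is marked as a collider.
\end{proof}

\textbf{Clearing the marks.} If marks were carried from one iteration to the
next, the same argument would give a false arrowhead on an edge of $\D$ by
iteration~3 at the latest. No rule would erase it, so even the uninterrupted run
would be wrong.

\textbf{The later version of ICD.} \citet{icd21} also require the PDS-paths to
stay in the condition set. For that version, with conditions 1 and 2, delete $E$
and add $T\to A$. The first two parts of the proof still hold. Now $\Z$ consists
of neighbors of $A$, so $A$--$B$ is removed. The node $T$ has no neighbor in
$\{B,C,P_1,P_2\}$, so $C$--$B$ is kept, and the same false arrowhead appears.
The pair $C,B$ is also a counterexample to Lemma~1 of that paper, with $n=2$.

\section{Conclusions}

Run to its end, ICD is sound and complete. Each spurious edge has an explicit
separating set, and the colliders needed to reach that set are exposed by
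removing edges of smaller rank. An edge is thus guaranteed to disappear by the
iteration equal to its rank, and it can outlive the iteration equal to the size
of its smallest separating set. This delay can make an interrupted run wrong,
and the closing pass corrects it without larger condition sets.

\end{document}
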